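# Identifying Latent Causal and Selection Structure under Unknown Selection Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

What can be learned about a linear Gaussian causal model when some variables are latent and the sample has passed through several selections of unknown form? Covariance ranks were recently proposed for this task. We show that their graphical formula can fail once two selections act together, and we answer the question using the whole distribution instead.

Our selection functions are nonparametric, and only self-repeating ones, such as Gaussian and periodic functions, are excluded. Under a rank condition, two models have the same selected distribution if and only if they differ by three kinds of elementary moves, none of which mixes two selections. No genericity is needed. It follows that the distribution determines the number of selections, every rank in the proposed formula, and further ranks that locate each selection in the graph. In the one-factor model, it reveals exactly which latent variables each selection acts on. For selections with logistic-type tails, three observed variables can suffice for any number of selections.

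## 1 Introduction

Causal discovery seeks to infer causal structure from passively collected data (Spirtes et al., 2000). In questionnaire studies, two obstacles arrive together. The quantities of interest, such as trust or ability, are latent. The respondents have also passed several filters, such as being reachable and being willing to answer, which depend on those quantities in unrecorded ways.

Dai et al. (2025) proposed a model for this situation. A linear Gaussian population is filtered by several *linear selection mechanisms*, each retaining a sample with a probability that is an unknown function of one linear score. They gave a graphical formula for the ranks of the selected covariance matrix, and left open how far latent and selection structures can be distinguished in general.

Other tools do not settle this question. Conditional independence (CI) methods describe relations among observed variables only. Recent results on unknown selection rules let the rule depend on observed variables (Lee et al., 2024; Qiu et al., 2026a,b). The recent equivalence theory for linear latent variable models assumes an unselected sample (Dai et al., 2026). Appendix B reviews this work.

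The difficulty is that nothing factorizes. If the scores are functions of the observed variables, the density is a Gaussian times a product of one-variable functions. If the scores are independent, the characteristic function has that form, and the Darmois–Skitovich theory behind independent component analysis (ICA) applies. With scores that are both hidden and correlated, neither holds. It is then unclear whether entirely different scores, with suitably chosen selection functions, could explain the same data.

We show that they cannot, apart from self-repeating selection functions. Our main contribution, Theorem 1, is a Darmois–Skitovich theorem for selection bias: it lists every way in which two such models can share a distribution. Theorem 2 turns it into graphical constraints. Theorem 3 covers models with more selections than observed variables.

In §2 we explain why covariances do not suffice. In §3 we characterize equivalence, in §4 we derive the consequences for causal discovery, and in §5 we discuss limitations. Proofs are in Appendix A.

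**Notations.** We write $\gamma_\Omega$ for the law $\mathcal N(0,\Omega)$ or its density, $*$ for convolution, and $\bigotimes_i f_i$ for the function $\prod_i f_i(t_i)$ or the product measure. The symbol $\propto$ means equality up to a nonzero constant. Vague convergence is convergence against continuous functions of compact support. Primes refer to a second model, and dots denote derivatives.

## 2 Motivation

### 2.1 Preliminaries on Ranks under Selection

Observed variables $X$ and latent variables $L$ follow a linear Gaussian model on a DAG $\mathcal G$. For $i=1,\dots,k$, selection $i$ has a *score* $T_i=\beta_i^\top V_i$, where $V_i\subset X\cup L$, and a response $Y_i=T_i+\epsilon_i$ with independent noise. A sample is kept when $Y_i\in\mathcal Y_i$ for all $i$. The population is thus reweighted by
$$\prod_i w_i(T_i),\qquad w_i(t)=\Pr(t+\epsilon_i\in\mathcal Y_i).$$
The augmented graph $\mathcal G^{(\mathcal S)}$ adds each $Y_i$ as a child of $V_i$.

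A *trek* from $A$ to $B$ is a pair of directed paths with a common source, ending in $A$ and $B$ respectively. Let $\operatorname{tsep}(A,B)$ be the least $|C|+|D|$ such that every such trek in $\mathcal G^{(\mathcal S)}$ meets $C$ on its first path or $D$ on its second. In an unselected linear Gaussian model with generic parameters, this number is the rank of the covariance between $A$ and $B$ (Sullivant et al., 2010, Thm. 2.8).

Theorem 1 of Dai et al. (2025) states that the selected covariance generically satisfies
$$\operatorname{rank}\Sigma^{(\mathcal S)}_{A,B}=\operatorname{tsep}(A\cup Y,B\cup Y)-k. \tag{1}$$
When the $w_i$ are Gaussian functions, this follows by taking a Schur complement.

### 2.2 Covariances Are Not Enough: an Example

**Example 1 (Two truncations).** Let $X_1,X_2,X_3$ be independent standard normals, selected on $X_1-X_2>0$ and $X_3-X_2>0$. For $A=\{X_1,X_2\}$ and $B=\{X_3,X_2\}$, formula (1) predicts rank $1$.

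After selection, $X_2$ is the minimum of three standard normals, with mean $-3/(2\sqrt\pi)$ and second moment $1+\sqrt3/(2\pi)$. The sum of the three variables is independent of their differences, and $\mathbb E|X|^2=3$ by symmetry. These facts give
$$\Sigma^{(\mathcal S)}_{12}=\Sigma^{(\mathcal S)}_{23}=\frac{9-2\sqrt3}{8\pi},\qquad \Sigma^{(\mathcal S)}_{22}=1-2\Sigma^{(\mathcal S)}_{12},\qquad \Sigma^{(\mathcal S)}_{13}=\frac{8\sqrt3-9}{16\pi}.$$
The determinant is about $0.0055$, so the rank is $2$. By continuity, (1) fails on an open set of parameters. ∎

The right side of (1) therefore cannot always be read from the covariance matrix. We will see that the distribution still determines it.

## 3 Distributional Equivalence under Selection

### 3.1 Selection Models

We allow measures as selection functions, which also covers selection on finitely many exact values.

**Definition 1 (Selection model).** A *weight* is a nonzero positive measure $w$ on $\mathbb R$ with $\int e^{-\varepsilon t^2}w(dt)<\infty$ for all $\varepsilon>0$. A *selection model* consists of a Gaussian vector $(X,T)\in\mathbb R^n\times\mathbb R^k$ and weights $w_1,\dots,w_k$. Its *selected law* is
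$$P(dx)\ \propto\ \int \Pr(X\in dx\mid T=t)\,p_T(t)\prod_i w_i(dt_i).$$
For bounded functions $w_i$ this is $\mathbb E[\mathbf 1_{X\in dx}\prod_i w_i(T_i)]$, which also makes sense when $T$ has no density. Put $\Delta=\operatorname{Cov}(X,T)$ and $\Gamma=\operatorname{Cov}(T)$. The model is *visible* if $\operatorname{rank}\Delta=k$.

The latent variables have been marginalized, so their number and arrangement are unrestricted. For generic coefficients, visibility means $\operatorname{tsep}(X,Y)=k$.

The next condition plays the role that non-Gaussianity plays in ICA.

**Definition 2 (Recurrence).** A weight is *recurrent* if $c_m e^{b_mt}w(t+a_m)\to w(t)$ vaguely for some constants $c_m>0$ and some $a_m,b_m$ with $|a_m|+|b_m|\to\infty$.

Roughly, a recurrent weight contains near copies of itself arbitrarily far out in its tails.

**Proposition 1 (Standard mechanisms are not recurrent).** *Suppose that, toward each of $\pm\infty$, the weight $w$ either eventually vanishes or has a positive density whose logarithm has a second derivative with a finite limit. Then $w$ is not recurrent, unless it is a point mass or $e^{q}$ for a polynomial $q$ of degree at most two.*

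This covers truncation, probit and logistic selection. More generally, it covers selection on a finite union of intervals with Gaussian, logistic, Laplace, exponential, uniform or Student noise.

### 3.2 Characterization of Equivalence

**Definition 3 (Moves).** The following operations and their inverses are *moves*, whenever they produce a selection model.

- **Relabeling.** Permute the selections, or apply an invertible affine map to one score and its weight.
- **Noise transfer.** If $w_i=\gamma_s*\rho$, replace $w_i$ by $\rho$ and add independent $\mathcal N(0,s)$ noise to $T_i$.
- **Reweighting.** For a polynomial $q$ of degree at most two, replace $w_i$ by $e^{-q}w_i$ and reweight the law of $(X,T)$ by $e^{q(T_i)}$.

Moves clearly preserve the selected law. Our main result is the converse.

**Theorem 1 (Distributional equivalence).** *Two visible selection models with non-recurrent weights have the same selected law if and only if a finite sequence of moves transforms one into the other. In particular, they have the same number of selections.*

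Gaussian noise and Gaussian factors can thus be traded between a selection function and its own score, and this is the only ambiguity. The theorem holds for every covariance matrix satisfying the rank condition, and assumes no smoothness or parametric form for the weights.

Stabilizing selections have Gaussian weights, which reweighting absorbs into the population. Any number of them may be present, and the theorem then applies to the remaining selections.

Visibility of the second model is a form of parsimony. Step 1 of the proof shows that every competitor needs at least $k$ selections, and that one with exactly $k$ is visible.

### 3.3 Role of the Two Conditions: Examples

Without visibility, even $k$ can be lost: selecting on $X_1>0$ and $X_2>0$ is unchanged by adding $X_1+X_2>0$.

One might hope that, as in ICA, only Gaussian weights need to be excluded. This is false.

**Example 2 (Non-Gaussian exceptions).** Let $X,\zeta$ be independent $\mathcal N(0,I_2)$ vectors. Compare the scores $T=X+\zeta$ with $T'=UT$.

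(a) Let $w_1=\delta_0+\delta_1$, let $w_2$ be any function of period one, and let $T'=(T_1,T_1+T_2)$. The same weights on $T$ and on $T'$ give the same selected law.

(b) Let $t\mapsto t^*$ be conjugation in $\mathbb Z[\sqrt2]$, and put $\rho_\alpha=\sum_{t\in\mathbb Z[\sqrt2]}e^{-\alpha (t^*)^2}\delta_t$. This weight is not a Gaussian times a periodic measure. It has bounded mass on unit intervals, since the points $(t,t^*)$ form a lattice. Take $p=\sqrt2-1$ and
$$U=\begin{pmatrix}1&1\\-p^*&1-p^*\end{pmatrix}\in SL_2(\mathbb Z[\sqrt2]).$$
The identity $px^2+(1-p)y^2=p(1-p)(x+y)^2+(-px+(1-p)y)^2$ shows that $U$ maps $\rho_p\otimes\rho_{1-p}$ to $\rho_{p(1-p)}\otimes\rho_1$. The selected laws again agree.

In both cases the rank $r(\{X_1\}\cup Y,\{X_2\}\cup Y)$, defined in §4.1 and preserved by moves, is $2$ for $T$ and $3$ for $T'$. An inverse noise transfer makes all these weights bounded and smooth. ∎

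## 4 Consequences for Causal Discovery

### 4.1 Graphical Criterion of Identifiable Ranks

Let $\widehat\Sigma(d)=\operatorname{Cov}\big((X,T)\big)+\operatorname{diag}(0,d)$ for $d\in\mathbb R^k$, and name its last $k$ indices $Y_1,\dots,Y_k$. For $A,B\subset X\cup Y$, let $r(A,B)$ be the rank of $\widehat\Sigma(d)_{A,B}$ at generic $d$.

**Theorem 2 (Identifiable ranks).** *Among visible models with non-recurrent weights, the following hold up to the labeling of the selections.*

*(a) The selected law determines $r(A,B)$ whenever $Y\subset A\cup B$.*

*(b) Restrict to weights with $\int e^{\varepsilon t^2}w_i(dt)=\infty$ for every $\varepsilon>0$. Then the selected law determines the covariance matrix of $(X,T)$ before selection, apart from the scales of the scores and the diagonal of $\Gamma$. It therefore determines every $r(A,B)$.*

*For generic edge coefficients and error variances, $r(A,B)=\operatorname{tsep}(A,B)$.*

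Placing all of $Y$ on both sides in (a) recovers the right side of (1). Placing some $Y_i$ on one side only gives new constraints, which treat that selection as an observed variable. Part (b) covers one-sided truncation, probit and logistic selection. There, any identifiability result based on the unselected covariance of $X$ remains valid under selection.

### 4.2 One-factor Model

Suppose each latent variable has a known cluster of at least two measurements with no other parents, and every $V_i\subset L$, as in §4 of Dai et al. (2025).

**Corollary 1 (Locating the selections).** *Among one-factor models with generic coefficients, linearly independent scores and non-recurrent weights, the selected law determines the number of selections, each parent set $V_i$, and all d-separations among $L$ given $Y$. In the class of Theorem 2(b), it also determines the Markov equivalence class of the unselected graph on $L$.*

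By comparison, a partial ancestral graph can mark a variable as an ancestor of some selection, but does not represent the individual selections.

### 4.3 More Selections than Observed Variables

Visibility forces $k\le n$. A tail condition removes this limit. Call a weight *logistic-type* if it is a positive, bounded, nonconstant $C^1$ function such that $\dot w/w$ has finite limits at $\pm\infty$. Interval selection with logistic, Laplace or Student noise is of this type.

**Theorem 3 (Arbitrarily many selections).** *Consider models with logistic-type weights in which every set of at most three columns of $\Delta$ is linearly independent. The selected law determines $k$. It also determines the covariance matrix of $(X,T)$ before selection, apart from the order and scales of the scores and the diagonal of $\Gamma$.*

## 5 Conclusion and Limitations

We have characterized distributional equivalence for visible Gaussian latent variable models under nonparametric, non-recurrent linear selection, and derived the graphical information this provides.

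The results concern the population distribution. We give no finite-sample rates, and the proofs use distant tails. Non-recurrence cannot be dropped, but we do not show that every recurrent weight causes a failure. Outside Theorem 3, models that are not visible remain open.

## Appendix A. Proofs of Main Results

### A.1 Proof of Proposition 1

Suppose $w$ is recurrent, and pass to a subsequence. If $a_m\to\pm\infty$, the tail on that side cannot vanish. The second derivatives of the logarithms of the transformed weights then converge locally uniformly to a constant, so the limit is $e^q$.

Otherwise $a_m\to a$ and, say, $b_m\to+\infty$. Suppose $t_1<t_2$ lie in the support of the limit $w$. Then $t_2+a\in\operatorname{supp}w$. The ratio of the transformed mass near $t_2$ to that near $t_1$ therefore tends to infinity, which is impossible. So $w$ is a point mass. ∎

### A.2 A Lemma on Gaussian Convolutions

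Call $f$ *subquadratic* if $f(t)\le C_\varepsilon e^{\varepsilon t^2}$ for every $\varepsilon>0$. Call it *quasi-periodic* if $f(\cdot+p)\propto f$ for some real $p\ne0$.

**Lemma 1.** *Let $f_i,g_i$ be positive continuous functions, with every $f_i$ subquadratic. Suppose $\gamma_\Omega*\bigotimes_i f_i\propto\gamma_{\Omega'}*\bigotimes_i g_i$, where $\Omega,\Omega'\succeq0$. If $\Omega_{12}\ne\Omega'_{12}$, then $f_1$ or $f_2$ is quasi-periodic.*

*Proof.* Assume that $f_1$ is not quasi-periodic.

**Step 1: Reduction to two entire functions.** Say that an entire function has *type* $\varepsilon$ if it is bounded by $Ce^{\varepsilon|z|^2}$. Put $f_i^s=\gamma_s*f_i$ and $g_i^s=\gamma_s*g_i$. The $f_i^s$ are subquadratic, and so are the $g_i^s$, because $\gamma_{sI}\le C\gamma_{\Omega'+sI}$. The bound $|f^s(z)|\le e^{(\operatorname{Im}z)^2/2s}f^s(\operatorname{Re}z)$ shows that all have type $1/s$.

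For real symmetric $S$, let $\mathsf H_S=\exp(\frac12\partial^\top S\partial)$. On functions of small enough type, the series converges to $\mathsf H_SF(z)=\mathbb EF(z+S^{1/2}\xi)$, with $\xi$ standard Gaussian. These operators at most double the type, commute with translations, and satisfy $\mathsf H_S\mathsf H_{\tilde S}=\mathsf H_{S+\tilde S}$. With $c=\Omega-\Omega'$ and $s$ large, we obtain $\bigotimes g_i^s\propto\mathsf H_c\bigotimes f_i^s$.

Set
$$f=\mathsf H_{c_{11}}f_1^s,\qquad V=\mathsf H_{(c_{ij})_{i,j\ge2}}\bigotimes_{i\ge2}f_i^s,\qquad \delta=(c_{1i})_{i\ge2}.$$
For a real vector $y_0$, put $g(z)=V(y_0+z\delta)$. Then
$$\sum_m \frac{f^{(m)}(x)\,g^{(m)}(y)}{m!}=F(x)G(y)$$
with $F=g_1^s$ and some $G$. The functions $f,g$ have type $\varepsilon$, which we may take as small as we wish. Since $\mathsf H_{c_{11}}$ and Gaussian convolution are injective, $f$ is not quasi-periodic.

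We will show that $g(\cdot+p)=\rho g$, with real $p\ne0$ and $\rho$ independent of $y_0$. Then $V(\cdot+p\delta)=\rho V$, and by injectivity the same holds for $\bigotimes_{i\ge2}f_i$. As $c_{12}\neq0$, this makes $f_2$ quasi-periodic.

**Step 2: Annihilators.** Let $d\mu=\pi^{-1}g(\bar z)e^{-|z|^2}\,d\mathrm{Area}(z)$. Then $\int z^me^{yz}d\mu=g^{(m)}(y)$, so $\int f(x+z)e^{yz}d\mu=F(x)G(y)$. Hence each function
$$u(z)=F(b)f(a+z)-F(a)f(b+z),\qquad a,b\in\mathbb R,$$
satisfies $\int u\phi\,d\mu=0$ for all exponentials $\phi$, and so for all polynomials. By Taylor expansion and dominated convergence, this holds for all entire $\phi$ of type $\varepsilon$.

The periods of $\dot f/f$ form a discrete group, since $f$ is not an exponential. The group is closed under conjugation and has no nonzero real element. It therefore lies in $(2\pi\mathrm i/p)\mathbb Z$ for some $p>0$.

If $\lambda$ is a common zero of all the $u$, then $f(\cdot+\lambda)\propto F$. Common zeros thus differ by periods, so $e^{p\lambda}$ has one value $\rho$ on them. Take $\rho=1$ if there are none. A common double zero would make $\dot f$ a multiple of $f$, so there is none. In particular, some $u$ is not identically zero.

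**Step 3: A contour integral.** Define the entire function $R_u(\lambda)=\int\frac{u(z)-u(\lambda)}{z-\lambda}d\mu(z)$. For two members $u,\tilde u$ of the family,
$$\tilde u(\lambda)R_u(\lambda)-u(\lambda)R_{\tilde u}(\lambda)=\int\Big[\tilde u(z)\frac{u(z)-u(\lambda)}{z-\lambda}-u(z)\frac{\tilde u(z)-\tilde u(\lambda)}{z-\lambda}\Big]d\mu=0.$$
So $\Phi=R_u/u$ does not depend on $u\not\equiv0$. Its poles are simple and lie at common zeros. Also
$$\Phi(\lambda)=\int\frac{d\mu(z)}{\lambda-z}+\frac1{u(\lambda)}\int\frac{u(z)\,e^{\bar\lambda(z-\lambda)}}{z-\lambda}\,d\mu(z),$$
where the exponential may be inserted because $(e^{\bar\lambda(z-\lambda)}-1)/(z-\lambda)$ is entire of type $\varepsilon$. For $\varepsilon\le1/4$, the last integral is bounded by
$$Ce^{-|\lambda|^2/2}\int \frac{e^{-|z-\lambda|^2/2}}{|z-\lambda|}\,d\mathrm{Area}(z)=O(e^{-|\lambda|^2/2}).$$

The minimum modulus theorem (Levin, 1996, Lecture 11) gives an absolute constant $C_0$ such that every nonzero entire function of type $\varepsilon$ has modulus at least $e^{-C_0\varepsilon R^2}$ on some arbitrarily large circles $|\lambda|=R$. Take $C_0\varepsilon<1/4$ and $\phi(z)=e^{yz}(e^{pz}-\rho)$. Then $\phi\Phi$ is entire. On those circles, Fubini's theorem and Cauchy's formula give
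$$0=\frac1{2\pi\mathrm i}\oint\phi\Phi\,d\lambda=\int_{|z|<R}\phi\,d\mu+o(1)\longrightarrow g(y+p)-\rho g(y).\qquad∎$$

### A.3 Proof of Theorem 1

Let two models have the same selected law $P$. To each selection we attach a plane of transformations of $P$ (Step 1). We then push selections into their tails to show that the two models have the same planes (Steps 2–7). Finally we construct the moves (Step 8).

**Step 1: Tilts, shifts and planes.** For a law $\mu$ with everywhere finite moment generating function $M_\mu$, put $K_\mu=\log M_\mu$. Convergence of laws will mean pointwise convergence of these functions. By the continuity theorem, it is locally uniform and implies weak convergence. Call $\mu$ *sub-Gaussian* if $K_\mu(h)\le C(1+|h|^2)$. A pair $u=(b,a)$ acts on laws by a tilt followed by a shift:
$$K_{u\cdot\mu}(h)=K_\mu(h+b)-K_\mu(b)+a^\top h.$$

Write $X=WT+Z$, with $W=\Delta\Gamma^{-1}$ and $Z$ Gaussian and independent of $T$. Selection changes only the law of $T$, which becomes proportional to
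$$e^{t^\top Jt/2}\bigotimes_i\nu_i(dt_i). \tag{2}$$
Here $J=\ell I-\Gamma^{-1}\succ0$ for a large $\ell$, and $\nu_i\propto e^{-\ell t^2/2+b_it}w_i$ are probability laws. Since $J\prec\ell I$, we can fix $\tau_i$ slightly above $1/\ell$ so that
$$\limsup_{|h|\to\infty}2K_{\nu_i}(h)/h^2<\tau_i,\qquad \operatorname{diag}(\tau)\prec J^{-1}.$$
Tilts and shifts of $\nu_i$ correspond, by an invertible linear change of parameters, to those of $w_i$. Non-recurrence therefore gives:

**(N)** There is no sequence with $|u_m|\to\infty$ and $u_m\cdot\nu_i\to\nu_i$. In particular, only $u=0$ fixes $\nu_i$.

Acting on the $\nu_i$ by $(b,a)\in\mathbb R^k\times\mathbb R^k$ acts on the law (2) by $(b+Ja,a)$. So only $0$ fixes (2), and hence
$$\ker W^\top=\{\eta: K_P(\cdot+\eta)-K_P\text{ is affine}\}.$$
The right side contains $\ker\Delta'^\top$ for any competing model, which proves the parsimony remark in §3.2. For our two models, it shows that $W$ and $W'$ have the same column space, so $k=k'$.

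Until the end of Step 8, replace $X$ by its image under a fixed left inverse of $W$. Then $W,W'$ are invertible $k\times k$ matrices. Shift the scores so that $Z\sim\mathcal N(0,N)$ and $Z'\sim\mathcal N(0,N')$.

For any tuple $\nu$ such that (2) has finite exponential moments, let $Q(\nu)$ be the law of $WT+Z$. Acting on $\nu$ by $(b,a)$ acts on $Q(\nu)$ by
$$\Theta(b,a)=(\eta,\,Wa-N\eta),\qquad \eta=W^{-\top}(b+Ja).$$
The map $\Theta$ preserves the form $\omega((b,a),(\tilde b,\tilde a))=b^\top\tilde a-\tilde b^\top a$. Put
$$x_i=\Theta(e_i,0),\qquad y_i=\Theta(0,e_i),\qquad \Pi_i=\operatorname{span}(x_i,y_i).$$
Then $\mathbb R^{2k}=\bigoplus_i\Pi_i$ is an $\omega$-orthogonal decomposition, with projections $\pi_i$. Acting on $Q(\nu)$ by $u$ amounts to acting on each $\nu_i$ by $\pi_iu$, read in the basis $x_i,y_i$.

We use two continuity properties.

**(C1)** $Q$ is injective. If $Q(\nu^m)$ converges, then $\nu^m$ converges to some $\tilde\nu$, and the limit is $Q(\tilde\nu)$.

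Indeed, the laws of $T$ converge, and multiplying them by the bounded function $e^{-t^\top Jt/2}$ recovers the product laws.

**(C2)** Suppose $\nu^m\to\tilde\nu$ and $K_{\nu_i^m}(h)\le D_ih^2/2+C$, where $\operatorname{diag}(D)\prec J^{-1}$. Then $Q(\nu^m)\to Q(\tilde\nu)$, and the limit is sub-Gaussian.

This is dominated convergence in $M_T\propto\gamma_J*\bigotimes_iM_{\nu_i}$.

**Step 2: Limits of distant tilts.** Fix $i$, drop the index, and write $K=K_\nu$. For a law $\mu$, let $\mu^h=(h,-\dot K_\mu(h))\cdot\mu$ be its centered tilt. The set $\mathcal K=\{\mu:K_\mu(z)\le\tau z^2/2\text{ for all }z\}$ is compact. Let $\mathcal C=\{h:\nu^h\in\mathcal K\}$. Call a closed set $E$ *large* if $\limsup_{R\to\infty}|E\cap[-R,R]|/R>0$.

*(a) The set $\mathcal C$ is large.*

For $y\in\mathbb R$, let $h(y)$ attain $\psi(y)=\max_h\{K(h)-\tau h^2/2+\tau hy\}$. Then $|h(y)|\le C(1+|y|)$, and maximality gives $h(y)\in\mathcal C$. The map $h\mapsto h-\dot K(h)/\tau$ sends $h(y)$ to $y$. Its derivative lies in $[0,1]$ on $\mathcal C$, so it does not increase the measure of subsets of $\mathcal C$. This proves (a).

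*(b) If $\limsup 2K(h)/h^2>\kappa$, then $\{h\in\mathcal C:|\dot K(h)-\kappa h|\ge\varepsilon|h|\}$ is large for some $\varepsilon>0$.*

Here $\kappa<\tau$. Put $\lambda(y)=\dot K(h(y))-\kappa h(y)=(\tau-\kappa)h(y)-\tau y$. The convex function $\psi$ has subgradient $\tau h(y)$, so
$$\psi(y)-\psi(0)=\frac{\tau}{\tau-\kappa}\Big(\frac{\tau y^2}2+\int_0^y\lambda\Big).$$
Take $|h_m|\to\infty$ with $K(h_m)\ge(\kappa+\delta)h_m^2/2$, and let $y_m=(1-\kappa/\tau)h_m$. Testing the maximum $\psi(y_m)$ at $h_m$ gives $\int_0^{y_m}\lambda\ge\delta_1y_m^2$ for some $\delta_1>0$. Since $|\lambda(y)|\le C(1+|y|)$, we have $|\lambda(y)|\ge\delta_1|y_m|/2$ for a fixed proportion of the $y$ between $0$ and $y_m$. The measure comparison in (a) now proves (b).

*(c) Let $E\subset\mathcal C$ be large, and let $\mathcal T\subset\mathcal K$ be the compact set of limit points of $\nu^h$ as $|h|\to\infty$ in $E$. The tilt flow has an ergodic invariant probability measure that gives $\mathcal T$ positive mass.*

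Identify a centered law $\mu$ with the measure $\ddot K_\mu(z)\,dz$. This embeds $\mathcal K$ homeomorphically in the Polish space of Radon measures on $\mathbb R$, and tilting becomes translation. The invariant measure will live on this space.

Average the point masses at $\nu^h$ over $h\in[-R,R]$. Since $\dot K(h)=O(1+|h|)$, the expected mass of every bounded interval stays bounded, so the averages are tight. A limit along radii witnessing that $E$ is large is invariant. By the portmanteau theorem, it gives a fixed positive mass to the closure of $\{\nu^h:h\in E,|h|\ge m\}$ for every $m$, and hence to $\mathcal T$. Some ergodic component also charges $\mathcal T$, which proves (c).

Birkhoff's theorem now gives a constant $\kappa\in[0,\tau]$ such that, for almost every $\theta\in\mathcal T$:

- $\dot K_\theta(h)/h\to\kappa$ as $|h|\to\infty$;
- the *return times* $\{h:\theta^h\in\mathcal T\}$ have a positive density on both half-lines, so their gaps near $h$ are $o(|h|)$.

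**Step 3: Hybrid models.** Choose any large sets $E_i\subset\mathcal C_i$, obtain $\mathcal T_i$ and $\kappa_i$ as above, and put
$$v_i=x_i-\kappa_iy_i.$$
For $I\subset[k]$, give $\mathcal T_I=\prod_{i\in I}\mathcal T_i$ the product measure. For $\theta\in\mathcal T_I$, let $P_\theta$ be obtained from $P=Q(\nu)$ by replacing $\nu_i$ with $\theta_i$ for $i\in I$.

By (C2), $P_\theta$ is sub-Gaussian, continuous in $\theta$, and a limit of laws $u\cdot P$. By (C1) for the second model, $P_\theta=Q'(\varphi(\theta))$ with $\varphi$ continuous. Each $\varphi_j(\theta)$ is sub-Gaussian, since $e^{t^\top J't/2}\ge1$.

*Claim. Suppose that for every $j$, some $i\in I$ has $\pi'_jv_i\ne0$. Then there are constants $\kappa'_j$ with $\operatorname{diag}(\kappa')\prec J'^{-1}$ such that $\pi'_jv_i\in\mathbb R(x'_j-\kappa'_jy'_j)$ for all $i\in I$, and $K_{\varphi_j(\theta)}(b)=\kappa'_jb^2/2+o(b^2)$ for almost every $\theta$.*

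Fix such $i,j$ and write $\pi'_jv_i=\alpha x'_j+\beta y'_j$. Replacing $\theta_i$ by $\theta_i^h$ acts on $P_\theta$ by
$$u_i(h)=hx_i-\dot K_{\theta_i}(h)y_i=hv_i+o(h).$$
At return times the mean of the transformed $\varphi_j$ is bounded, by compactness of $\mathcal T_I$. That is,
$$\dot K_{\varphi_j}(\alpha h+o(h))+\beta h+o(h)=O(1).$$
Since $\dot K_{\varphi_j}(b)=O(1+|b|)$, having $\alpha=0$ would force $\beta=0$. So $\alpha\ne0$. As $\dot K_{\varphi_j}$ is monotone and return times have gaps $o(|h|)$, we get $\dot K_{\varphi_j}(b)/b\to\kappa'_j:=-\beta/\alpha$ as $|b|\to\infty$.

It remains to prove the matrix inequality. Under $P_\theta$,
$$M_{T'}(h)\propto\int\exp\Big(\sum_jK_{\varphi_j}(z_j)-\tfrac12(z-h)^\top J'^{-1}(z-h)\Big)dz.$$
Suppose a unit vector $e$ has $e^\top(J'^{-1}-\operatorname{diag}\kappa')e\le0$. Take $h=\varepsilon RJ'e$ and integrate over the unit ball around $Re$. This gives $K_{T'}(h)\ge\varepsilon R^2-O(\varepsilon^2R^2)-o(R^2)$. For small $\varepsilon$ this contradicts sub-Gaussianity, proving the claim.

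**Step 4: Each plane shares a line with a primed plane.** We first record a fact from linear algebra.

**(L)** The span of $k$ nonzero vectors, one from each plane of a model, is its own $\omega$-complement. It is therefore not $\omega$-orthogonal to any plane of either model.

Fix $l$, and suppose that $I=[k]\setminus\{l\}$ satisfies the hypothesis of the claim. By (L), some $j$ has $\pi_l(x'_j-\kappa'_jy'_j)\ne0$. Hence $\pi_l\pi'_jv_i\ne0$ for some $i\in I$.

Choose $D$ with $\operatorname{diag}(\kappa')\prec\operatorname{diag}(D)\prec J'^{-1}$. The measurable function
$$B(\theta)=\max_{\iota}\,\sup_b\big(K_{\varphi_\iota(\theta)}(b)-D_\iota b^2/2\big)$$
is finite almost everywhere on $\mathcal T_I$. Apply Poincaré recurrence to the time-one map in coordinate $i$, using a countable base for the values of $(\theta,B(\theta))$. For almost every $\theta$, there are return times $h_m\to\infty$ at which the tilted tuple converges to $\theta$ and $B$ stays bounded.

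Put $u_m=\pi'_ju_i(h_m)$. In the second model it changes only $\varphi_j$, and $u_m\cdot\varphi_j\to\varphi_j$. So (C2) gives $u_m\cdot P_\theta\to P_\theta$. In the first model, (C1) then gives $(\pi_lu_m)\cdot\nu_l\to\nu_l$. But $\pi_lu_m=h_m\pi_l\pi'_jv_i+o(h_m)$ tends to infinity, contradicting (N).

So for each $l$ there is $\sigma(l)$ with $\pi'_{\sigma(l)}v_i=0$ for all $i\ne l$. By (L), $\sigma$ is injective. After relabeling,
$$v_i\in\Pi_i\cap\Pi'_i\qquad\text{for all }i.$$

**Step 5: Convolution form.** Apply the claim with $I=[k]$, and rescale the primed scores so that $v_i=x'_i-\kappa'_iy'_i$. Define
$$f_i(h)=M_{\nu_i}(h)e^{-\kappa_ih^2/2},\qquad \Omega=(J^{-1}-\operatorname{diag}\kappa)^{-1}\succ0,$$
and likewise $f'_i$ and $\Omega'\succ0$. Acting by $tv_i$ translates $f_i$ and $f'_i$ by $t$, up to constants. Completing the square gives
$$M_{Q(\nu)}(\eta)\propto e^{\eta^\top R\eta/2}\Big(\gamma_\Omega*\bigotimes_if_i\Big)(U\eta),$$
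with $U=\Omega J^{-1}W^\top$ and $R=N+W(J^{-1}\Omega J^{-1}-J^{-1})W^\top$. Substituting into $\Theta$ gives
$$v_i=(U^{-1}e_i,\,-RU^{-1}e_i),\qquad y_i=(0,U^\top e_i)+\sum_j\Omega_{ij}v_j.$$
The $v_i$ are shared, so $U=U'$ and $R=R'$. Hence, for any tuples with $Q(\nu)=Q'(\nu')$,
$$\gamma_\Omega*\bigotimes_if_i\ \propto\ \gamma_{\Omega'}*\bigotimes_if'_i. \tag{3}$$
With $c=\Omega-\Omega'$, we also have
$$y_i-y'_i=\sum_jc_{ij}v_j,\qquad c_{ii}=\omega(y_i,y'_i). \tag{4}$$

Call $i$ *coupled* if $c_{ij}\ne0$ for some $j\ne i$. By (4), $\Pi_i\cap\Pi'_j=0$ for $i\neq j$. If $i$ is coupled then $\Pi_i\cap\Pi'_i=\mathbb Rv_i$, and otherwise $\Pi_i=\Pi'_i$.

**Step 6: Isolating one selection.** We show that there is a positive, locally uniform limit $g=\lim f'_1(\cdot+a_m)/f'_1(a_m)$ with
$$\gamma_{\Omega_{11}}*f_1\ \propto\ \gamma_{\Omega'_{11}}*g. \tag{5}$$
If index $1$ is not coupled, we may take $a_m=0$. If $c_{12}\ne0$ and $|\dot K_{\nu_2}(h)-\kappa_2h|\to\infty$ along $E_2$, we may take $|a_m|\to\infty$.

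For $i\ne1$, fix $\theta_i\in\mathcal T_i$ with $K_{\theta_i}(h)=\kappa_ih^2/2+o(h^2)$. Its centered tilts in $\mathcal K_i$ have a limit $\theta_i^*$ satisfying
$$K_{\theta_i^*}(z)\le\kappa_iz^2/2. \tag{6}$$
If $\kappa_i=\tau_i$, take $\theta_i$ itself. Otherwise tilt to a maximizer of $K_{\theta_i}(h)-(\kappa_i+\varepsilon)h^2/2$ and let $\varepsilon\to0$ along a subsequence.

By (C2) and a diagonal choice, $Q(\nu_1,\theta^*)=\lim u_m\cdot P$ with $u_m\in\bigoplus_{i\ne1}\Pi_i$. Each $u_m$ is a sum of two parts. One, chosen first, takes $\theta$ close to $\theta^*$. The other takes $(\nu_i)_{i\ne1}$ close to $\theta$ and equals
$$\sum_{i\ne1}\big[h_iv_i-(\dot K_{\nu_i}(h_i)-\kappa_ih_i)y_i\big],$$
where each $h_i$ is any sufficiently late term of a fixed sequence in $E_i$. By (4), $\pi'_1u_m=a_mv_1$, and $a_m=0$ in the uncoupled case. In the last case, choosing $h_2$ last makes $|a_m|\ge m$.

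By (C1) the limit $g$ exists. Equation (3) becomes
$$H(x,y):=\mathbb E\,f_1(x+\zeta_1)F(y+\zeta_-)\ \propto\ \mathbb E\,g(x+\zeta'_1)G(y+\zeta'_-).$$
Here $\zeta=(\zeta_1,\zeta_-)\sim\gamma_\Omega$ and $\zeta'\sim\gamma_{\Omega'}$. The functions $F,G$ are positive, and $F\le1$ by (6).

Let $I_\varepsilon(x)=\int H(x,y)e^{-\varepsilon|y|}dy$. By the triangle inequality,
$$\mathbb E f_1(x+\zeta_1)e^{-\varepsilon|\zeta_-|}\ \le\ \frac{I_\varepsilon(x)}{\int F(y)e^{-\varepsilon|y|}dy}\ \le\ \mathbb E f_1(x+\zeta_1)e^{\varepsilon|\zeta_-|}.$$
The upper bound is finite because $\Omega^{-1}\succ\operatorname{diag}(\tau-\kappa)\succeq0$.

The same inequalities hold for $g,G,\zeta'$. There the lower bound shows that $\int Ge^{-\varepsilon|y|}dy$ is finite, and that $\mathbb Eg(x+\zeta'_1)e^{-\varepsilon|\zeta'_-|}$ is finite for all $x$. The upper bound is then finite too: given $\zeta'_1=t$, the conditional means of $e^{\pm\varepsilon|\zeta'_-|}$ are $e^{O(1+|t|)}$, and such factors are absorbed by changing $x$. Letting $\varepsilon\to0$ in $I_\varepsilon(x)/I_\varepsilon(0)$ proves (5).

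**Step 7: The planes coincide.** We first show that $f_i$ is subquadratic for every coupled $i$. Suppose instead that $c_{12}\ne0$ and $f_2$ is not subquadratic.

Replace $E_2$ by the large set from Step 2(b) with $\kappa=\kappa_2$. By Step 4, the new $v_2$ lies in $\Pi_2$ and in some primed plane, so it equals the old one. Nothing in Step 5 changes, and (5) now holds with $|a_m|\to\infty$.

Next run Steps 2–6 with the two models exchanged. Since index $1$ is coupled, the shared vector is again $v_1$, so $f_1$ and $f'_1$ are unchanged. We obtain $\tilde g=\lim f_1(\cdot+b_m)/f_1(b_m)$ with $\gamma_s*\tilde g\propto\gamma_{s'}*f'_1$. By (4), $s-s'=c_{11}$.

Gaussian convolution is a Laplace transform up to Gaussian factors. On positive functions it is therefore injective, and pointwise convergence of convolutions implies vague convergence of the functions. There are two cases.

- If $c_{11}\ge0$, then $g\propto\gamma_{c_{11}}*f_1$ and $f'_1\propto\gamma_{c_{11}}*\tilde g$. So multiples of $\tilde g(\cdot+a_m)$ converge vaguely to $f_1$. Hence so do multiples of $f_1(\cdot+a_m+b_{j(m)})$, where $j(m)$ is large and chosen so that $|a_m+b_{j(m)}|\to\infty$.
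- If $c_{11}<0$, then $f_1\propto\gamma_{-c_{11}}*g$ and $\tilde g\propto\gamma_{-c_{11}}*f'_1$. So multiples of $g(\cdot+b_m)$ converge vaguely to $f'_1$. Hence so do multiples of $f'_1(\cdot+b_m+a_{j(m)})$, with $|b_m+a_{j(m)}|\to\infty$.

After multiplication by $e^{\kappa_1h^2/2}$ or $e^{\kappa'_1h^2/2}$, these functions are convex, so the convergence is pointwise. This contradicts (N) for $\nu_1$ or $\nu'_1$. Coupled indices therefore have subquadratic $f_i$.

Now suppose $c_{12}\ne0$. For every uncoupled $i$, replace $\nu_i$ by a law $\theta_i^*$ as in (6). By (C1) and (C2), the resulting law is still in the range of $Q'$. So (3) holds with all functions on its left side subquadratic, and with $f_1,f_2$ unchanged. By Lemma 1, $f_1$ or $f_2$ is quasi-periodic. A nonzero multiple of $v_i$ then fixes $\nu_i$ for $i=1$ or $2$, contradicting (N).

The same applies to any pair of indices. Hence $\Pi_i=\Pi'_i$ for all $i$.

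**Step 8: From planes to moves.** Only $u=0$ fixes $P$. So $\Pi_i$ is exactly the set of $u$ for which $u\cdot P$ results from tilting and shifting $w_i$ alone. Each move maps the tilts and shifts of a weight onto those of the new weight. Moves therefore preserve the planes.

In each model, reweight so that every $w_i$ is a probability law. Then transfer the largest possible amount of Gaussian noise. A largest amount exists because the set of $s\ge0$ for which $\hat w_i(\xi)e^{s\xi^2/2}$ is a characteristic function is closed and bounded.

The new weights have no Gaussian convolution factor. Neither does any finite measure $e^qw_i$ with $q$ quadratic: multiplying a Gaussian location mixture by $e^{-q}$ gives another one, whenever the result is finite.

These reduced models have the same planes, so $v_i\in\Pi'_i$ holds automatically. Steps 2, 3, 5 and 6 do not otherwise use (N), and so they apply. They give $\gamma_s*f_i\propto\gamma_{s'}*f'_i$, with $s=\Omega_{ii}$ and $s'=\Omega'_{ii}$. A Gaussian integral shows that
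$$(\gamma_s*f_i)(h)\propto\exp\Big(-\frac{\kappa_ih^2}{2(1+\kappa_is)}\Big)\int\exp\Big(\frac{ht+st^2/2}{1+\kappa_is}\Big)\nu_i(dt).$$
The integral is proportional to the moment generating function of a law with no Gaussian factor. The same holds in the second model, so the two Gaussian prefactors agree. Equivalently, $\kappa'_i=\kappa_i(1-\kappa'_ic_{ii})$. This says that
$$x_i=v_i+\kappa_iy_i\qquad\text{and}\qquad x'_i=(1-\kappa'_ic_{ii})v_i+\kappa'_iy_i$$
are parallel. Rescale the primed scores so that $x_i=x'_i$. Then $W=W'$ and $N=N'$, so the selected laws of $T$ and $T'$ agree.

Return to the original $X$. Moves preserve the common column space of $W$ and $W'$, so $W=W'$ there as well. Dividing moment generating functions shows that $Z$ and $Z'$ have the same law.

Finally, equality of the selected laws of the scores gives $\bigotimes w'_i=e^{q}\bigotimes w_i$ for a quadratic polynomial $q$ on $\mathbb R^k$. Both measures are products, and no $w_i$ is a point mass, since only $0$ fixes $P$. So $q$ has no cross terms. Reweighting one coordinate at a time, starting with those that increase the precision of $T$, transforms one reduced model into the other. ∎

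### A.4 Proofs of Theorem 2 and Corollary 1

**Part (a).** By Theorem 1, it suffices to check that moves preserve $r(A,B)$. Rescaling a score rescales a row, a column and $d_i$. Noise transfer shifts $d_i$.

Reweighting the population by $e^{-\rho T_i^2/2+bT_i}$ changes the covariance matrix $S$ of $(X,T)$ to
$$S-\frac{\rho\, S_{\cdot i}S_{i\cdot}}{1+\rho S_{ii}}.$$
If $Y_i$ lies in exactly one of $A,B$, this is an invertible row or column operation on $\widehat\Sigma(d)_{A,B}$. If it lies in both, take the Schur complement at $Y_i$. This complement corresponds to reweighting by $e^{-T_i^2/2d_i}$, so it is unchanged when $1/d_i$ is replaced by $1/d_i-\rho$. In every case the rank at generic $d$ is preserved.

**Part (b).** Consider the rational matrix function
$$\Sigma(d)=\operatorname{Cov}(X)-\Delta(\Gamma+\operatorname{diag}d)^{-1}\Delta^\top.$$
The three moves preserve it under the respective substitutions $d_i\mapsto\alpha^2d_i$, $d_i\mapsto d_i-s$ and $1/d_i\mapsto1/d_i-\rho$.

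Define $d_i^*\in[0,\infty]$ by $1/d_i^*=\sup\{\lambda:\int e^{\lambda t^2/2}w_i(dt)<\infty\}$. It transforms by the same substitutions. For noise transfer, this follows from $\gamma_s*e^{\lambda t^2/2}\propto e^{\lambda t^2/(2(1-\lambda s))}$, where the convolution is finite exactly when $\lambda s<1$.

Both models have $d_i^*=\infty$. The composite substitution is thus an orientation-preserving Möbius map fixing $\infty$. After rescaling the scores, it is $d_i\mapsto d_i+s_i$.

Expand $\Sigma(d)=\Sigma'(d+s)$ in the variables $1/d_i$. The constant terms give $\operatorname{Cov}(X)=\operatorname{Cov}(X')$. The linear terms give $\Delta_i=\pm\Delta'_i$ for each column, and we fix the signs. Full column rank then gives $\Gamma=\Gamma'+\operatorname{diag}(s)$.

**Graphical criterion.** For positive $d$, $\widehat\Sigma(d)$ is the covariance of $(X,Y)$ in the linear Gaussian model on $\mathcal G^{(\mathcal S)}$ with response noise variances $d$. The theorem of Sullivant et al. quoted in §2.1 gives $r=\operatorname{tsep}$ for generic parameters. ∎

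**Corollary 1.** The measurement loadings have full column rank, so linearly independent scores make the model visible.

For disjoint $A,B,C\subset L\cup Y$, the set $C$ d-separates $A$ from $B$ exactly when the generic covariance rank between $A\cup C$ and $B\cup C$ is $|C|$ (Sullivant et al., 2010, Prop. 2.2). Replace each latent variable by one measurement in the rows and by a different one in the columns. This only rescales rows and columns.

Theorem 2(a) therefore determines every such d-separation with $Y\subset A\cup B\cup C$. In particular it determines $V_i$, because $L_j\notin V_i$ exactly when the rest of $L\cup Y$ d-separates $L_j$ from the sink $Y_i$. Theorem 2(b) determines all d-separations among $L$. ∎

### A.5 Proof of Theorem 3

Center the scores. Gaussian tilting gives
$$M_P(\eta)\propto e^{\eta^\top\mathbb EX+\eta^\top\operatorname{Cov}(X)\eta/2}\,H(\Delta^\top\eta),\qquad H=\gamma_\Gamma*\bigotimes_iw_i.$$
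Each $\log w_i$ is Lipschitz, and hence so is $\log H$. The quadratic growth of $K_P$ therefore determines $\operatorname{Cov}(X)$. The function $H(\Delta^\top\eta)$ is then determined up to the exponential of an affine function.

For $e\in\mathbb R^n$, let $I=I(e)=\{i:\Delta_i^\top e=0\}$. For $i\notin I$, the ratio $w_i(t+R\Delta_i^\top e)/w_i(R\Delta_i^\top e)$ is at most $e^{C|t|}$ and tends to an exponential in $t$ as $R\to\infty$. Dominated convergence and another Gaussian tilt give
$$\frac{H(\Delta^\top(\eta+Re))}{H(R\Delta^\top e)}\longrightarrow e^{\mathrm{affine}(\eta)}\Big(\gamma_{\Gamma_{I,I}}*\bigotimes_{i\in I}w_i\Big)(\Delta_I^\top\eta+m_0) \tag{7}$$
for some vector $m_0$.

The logarithm of this limit is affine if $I=\varnothing$. It is not affine if $|I|=1$, because a Gaussian convolution of $w_i$ is bounded and nonconstant. For generic $e\in\Delta_i^\perp$ we have $I(e)=\{i\}$, and therefore $I'(e)\ne\varnothing$. So $\Delta_i$ is parallel to a column of $\Delta'$. By symmetry $k=k'$, and after relabeling and rescaling, $\Delta=\Delta'$.

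For $i\ne j$, a generic $e\in\Delta_i^\perp\cap\Delta_j^\perp$ has $I(e)=\{i,j\}$, because triples of columns are independent. Equate the limits (7) for the two models, and absorb the exponential factor and the shifts into the primed weights. This gives
$$\gamma_{\Gamma_{I,I}}*(w_i\otimes w_j)\propto\gamma_{\Gamma'_{I,I}}*(g_i\otimes g_j)$$
with positive continuous $g_i,g_j$.

A logistic-type weight is not quasi-periodic. Otherwise $\dot w/w$ would be periodic and convergent, hence constant, and the bounded function $w$ would be constant. Lemma 1 therefore gives $\Gamma_{ij}=\Gamma'_{ij}$. ∎

## Appendix B. Related Work

**Latent variable causal discovery.** The model, the augmented graph and formula (1) are from Dai et al. (2025), who build on Sullivant et al. (2010). Dai et al. (2026) characterize distributional equivalence for linear non-Gaussian models with latent variables and cycles. Their sources are independent, which fails under selection. FCI (Spirtes et al., 2000) allows both latent variables and selection, but uses only CI constraints.

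**Unknown selection mechanisms.** Kontonis et al. (2019) and Lee et al. (2024) estimate a Gaussian truncated to an unknown set. Qiu et al. (2026a,b) identify causal effects and graphs under unknown selection. In these works selection depends on observed variables. Hidden thresholds produce unified skew-normal laws, for which Wang et al. (2023) describe the permutation ambiguity and some identifiable submodels.

**Darmois–Skitovich theorems.** When $\Gamma$ is diagonal, our model is noisy ICA (Kagan et al., 1973; Comon, 1994). When $T$ is a function of $X$, the question concerns uniqueness of sums of ridge functions (Diaconis and Shahshahani, 1984). Extensions of ICA to dependent sources use zero patterns in moments or cumulants (Mesters and Zwiernik, 2022; Ribot et al., 2025), which the law (2) need not have. Quantum versions (Cuesta, 2019; Zhao and Zhuang, 2026) concern unitary Gaussian operators acting on normalizable states. Our Gaussian kernels are not unitary, and Example 2 shows that they have non-Gaussian exceptions.

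**Origins of the techniques.** The subspace in Step 1 of A.3 is that of non-Gaussian component analysis (Blanchard et al., 2006), and the symplectic description of Gaussian kernels is classical (Howe, 1988). Passing to distant tilts is a form of identification at infinity (Chamberlain, 1986), and limits of tilted laws were studied by Balkema et al. (1999). Step 2 combines the Alexandrov–Bakelman–Pucci contact set argument with Krylov–Bogolyubov averaging. The function $\Phi$ in Lemma 1 is the Carleman transform from the theory of mean-periodic functions (Kahane, 1959). Example 2 is modeled on lattice states (Gottesman et al., 2001) and cut-and-project sets (Meyer, 1972).
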